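# Complexity Penalized Estimation on Triangulations with Free Vertices: Consistency Needs a Logarithmic Penalty Exactly from Dimension Four On

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the penalty per piece may be in complexity penalized least squares regression on a grid of $n^d$ points with Gaussian white noise. The pieces are the traces on the grid of the open simplices of a triangulation with arbitrary vertices, and only nonempty pieces are charged. By a theorem of Demaret, Friedrich, Liebscher and Winkler, the estimator is $L^2$-consistent if the penalty is $o(n^d)$ and exceeds a large multiple of $\ln n$.

We prove that the order $\ln n$ is necessary if and only if $d\ge4$. In these dimensions, a small multiple of $\ln n$ makes the estimator reproduce nearly all of the noise, whatever the signal. For $d\le2$, the lower requirement reduces to divergence of the penalty. For $d=3$ the threshold lies between the orders $\ln\ln n$ and $\sqrt{\ln n}$; we do not close this gap.

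## 1 Introduction

The subject of this paper is the smallest penalty for which piecewise polynomial estimators of multi-dimensional images remain consistent. For partitions induced by triangulations, the answer turns out to depend on the dimension.

Let $S^n=\{1,\dots,n\}^d$ and $N=n^d$. One observes
$$Y_s=\bar f_s+\xi_s,\qquad s\in S^n, \tag{1}$$
where the $\bar f_s$ are the cell means of a signal $f\in L^2([0,1)^d)$ and the $\xi_s$ are independent $\mathcal N(0,\sigma^2)$ variables. The estimator minimises
$$\gamma_n|\mathscr P|+\frac1N\sum_{s\in S^n}(Y_s-g_s)^2,\qquad \gamma_n=\frac{\sigma^2\lambda_n}{N}, \tag{2}$$
over admissible partitions $\mathscr P$ and functions $g$ which are polynomials of bounded degree on each fragment of $\mathscr P$. Thus $\lambda_n$ is the price of a fragment in units of the noise variance.

Demaret et al. (2013), Theorem 4, prove almost sure consistency in any dimension. Their Hypothesis (H1.3) asks that $\gamma_n\to0$ and that $\lambda_n$ exceed a multiple of the logarithm of the number of possible fragments. For simplices this means $\lambda_n\ge C\ln n$. Penalties of at least this order are also used by Donoho (1999) for wedgelets, by Boysen et al. (2009) for intervals, and by Chatterjee and Goswami (2021) for rectangles.

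We investigate how far this hypothesis can be weakened. For triangulations with free vertices, and with only nonempty fragments counted, the outcome is as follows.

| dimension | inconsistent for every $f$ if | consistent for every $f$ if $\gamma_n\to0$ and |
|---|---|---|
| $d\le2$ | $\lambda_n\not\to\infty$ | $\lambda_n\to\infty$ |
| $d=3$ | $\lambda_n\le c\ln\ln n$ | $\lambda_n/\sqrt{\ln n}\to\infty$ |
| $d\ge4$ | $\lambda_n\le c\ln n$ | $\lambda_n\ge C\ln n$ (Demaret et al.) |

For $d\le3$ the sufficient conditions hold even if all partitions with pairwise disjoint convex hulls are admitted. The freedom of the vertices is essential for the logarithmic and doubly logarithmic lower bounds. For conforming triangulations of the cube with vertices on the grid, we show that $\lambda_n\to\infty$ is the exact condition in every dimension, given $\gamma_n\to0$.

The lower bounds come from a construction of independent interest. For $d\ge4$, a random image with finitely many colours can, with high probability, be covered by $O(N/\ln n)$ *pairwise disjoint monochromatic line segments*. For $d=3$ we obtain $O(N/\ln\ln n)$ segments.

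Here is an informal explanation. Generic segments do not meet in $\mathbb R^3$, so one might expect the change of behaviour there. But lattice segments compete for rational points. Each step of a segment contains about $q$ points with denominator $q$, and a unit cell contains $q^d$ of them. In a dense family, a step therefore has about $\sum_q q^{2-d}$ conflicts. This series converges only for $d\ge4$, and it diverges logarithmically for $d=3$.

Let us comment on related work. Nobel (1996) derives consistency from subexponential bounds on the number of partitions, and Birgé and Massart (2007) relate minimal penalties to the number of models. For intervals the required count is elementary. For planar triangulations with grid vertices it follows from Ajtai et al. (1982); see also Anclin (2003). We claim no novelty for these two cases.

The closest geometric work is Dujmović et al. (2014). They count crossings of lattice segments by denominators, find the logarithmic excess in dimension three, and obtain $N^{\Omega(N)}$ crossing-free matchings for $d\ge4$. Our upper bounds extend their count to long segments and to pieces of higher dimension, and combine it with the method of Kleitman and Winston (1982).

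Our lower bounds need much more than matchings: the segments must contain a growing number of grid points, follow prescribed colours and exhaust the grid. We select them by a hypergraph version of the rounding scheme and martingale analysis of Blikstad et al. (2024). Covers by edges of growing size, without a non-crossing condition, were studied by Alon et al. (2003).

Section 2 fixes the setting. Section 3 bounds projections of noise, and Section 4 deduces consistency. The construction and the lower bounds are in Section 5.

## 2 The Setting

### 2.1 Regression and Segmentations

Noise is Gaussian and white on each level $n$. Nothing is assumed about the dependence between levels. We write $\langle y,z\rangle_n=N^{-1}\sum_s y_sz_s$, with norm $|\cdot|_n$, and $\iota^n z$ for the function on $[0,1)^d$ with value $z_s$ on the cell $s$. Then
$$\|\iota^nz-f\|^2=|z-\bar f|_n^2+\|\iota^n\bar f-f\|^2, \tag{3}$$
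and the last term tends to zero. The letters $c,C$ denote positive constants which may change from line to line.

Consider a finite geometric simplicial complex in $\mathbb R^d$ whose union contains $S^n$. The nonempty traces on $S^n$ of the relative interiors of its faces, of all dimensions, partition $S^n$. We use three classes $\mathfrak T_0^n\subset\mathfrak T^n\subset\mathfrak C^n$:

- $\mathfrak T^n$ consists of all partitions obtained in this way.
- $\mathfrak T_0^n$ consists of those obtained from conforming triangulations of $[1,n]^d$ with vertices in $S^n$.
- $\mathfrak C^n$ consists of all partitions whose fragments have pairwise disjoint convex hulls.

**Remark 1.** Every finite geometric complex in $\mathbb R^d$ is a subcomplex of a triangulation of $\mathbb R^d$ (Bing (1983), Chapter I). Hence $\mathfrak T^n$ is the class induced by triangulations with free vertices. Its fragments are the counterparts of the vertices, open edges and open triangles of Demaret et al. (2013), except that we digitise by grid points instead of cells. Each is the trace of an intersection of boundedly many open or closed half-spaces. So the number of fragments is polynomial in $n$, and their theorem applies.

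The *mesh* of a partition is the largest diameter of a fragment. For an integer $\ell\ge1$, cut $[1,n]^d$ into boxes by the hyperplanes $x_i=1+j\ell$, and divide each box into the $d!$ simplices around its increasing main diagonal. This gives a partition $\mathscr Q_\ell\in\mathfrak T_0^n$ with at most $C_d\lceil n/\ell\rceil^d$ fragments and mesh at most $\ell\sqrt d$.

### 2.2 Penalized Least Squares Estimation

Fix a degree $p\ge0$. Let $\mathscr F_{\mathscr P}$ be the space of functions on $S^n$ which are polynomials of degree at most $p$ on each fragment, and let $\pi_{\mathscr P}$ be the orthogonal projection onto it. Its dimension is at most $D|\mathscr P|$, where $D=\binom{p+d}{d}$. Given one of the three classes, $(\hat{\mathscr P},\hat f)$ denotes any minimiser of (2). In particular, $\hat f=\pi_{\hat{\mathscr P}}Y$.

Averages of at least $cn$ independent copies of a fixed variable with four moments converge almost surely, however the levels are coupled. This follows from the fourth moment bound and the Borel–Cantelli lemma, and we call it the law of large numbers. For instance, $|\xi|_n\to\sigma$. By (3) and the triangle inequality, almost surely
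$$\|\iota^n\hat f-f\|\ge\sigma-|Y-\hat f|_n-o(1). \tag{4}$$

**Lemma 1.** *Let $\mathscr P^n$ be admissible partitions, possibly random, of mesh $o(n)$. Then almost surely, and uniformly in $\gamma_n\ge0$,*
$$\gamma_n|\hat{\mathscr P}|+|Y-\hat f|_n^2\le\gamma_n|\mathscr P^n|+|\xi-\pi_{\mathscr P^n}\xi|_n^2+o(1).$$

**Proof.** For uniformly continuous $f$ one has $|\bar f-\pi_{\mathscr P^n}\bar f|_n\to0$. The maps $f\mapsto\bar f-\pi_{\mathscr P^n}\bar f$ are contractions, so this extends to all $f\in L^2$. Now compare the minimiser with $(\mathscr P^n,\pi_{\mathscr P^n}Y)$. $\Box$

## 3 Packings and Noise Projections

The aim of this section is the following estimate.

**Proposition 1.** *Suppose that one of the following holds:*

*(a) $d\le2$, $\mathfrak P^n=\mathfrak C^n$ and $\Lambda_n=1$;*

*(b) $d=3$, $\mathfrak P^n=\mathfrak C^n$ and $\Lambda_n=\sqrt{\ln n}$;*

*(c) $d$ is arbitrary, $\mathfrak P^n=\mathfrak T_0^n$ and $\Lambda_n=1$.*

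*If $1\le k_n=o(N/\Lambda_n)$, then almost surely $|\pi_{\mathscr P}\xi|_n\to0$, uniformly over $\mathscr P\in\mathfrak P^n$ with $|\mathscr P|\le k_n$.*

We shall deduce it from bounds on the number of packings of some simple shapes.

### 3.1 Overlaps at Rational Points

Let $\Omega\subset\mathbb R^r$, $r\le d$, be a convex polytope containing the origin and the unit vectors. A *copy* of $\Omega$ is an injective affine map $A:\mathbb R^r\to\mathbb R^d$ with $A(\mathbb Z^r)\subset\mathbb Z^d$ and $A(\Omega)\subset[1,n]^d$. There are at most $N^{r+1}$ copies. Two copies, possibly equal, *overlap* if their images of the interior of $\Omega$ intersect. A *packing* is a set of copies in which no two distinct members overlap.

**Lemma 2.** *Let $X$ be a finite subset of the interior of $\Omega$, written as a disjoint union of sets $X_q\subset q^{-1}\mathbb Z^r$. Suppose that no affine hyperplane of $\mathbb R^r$ contains more than $b\ge1$ points of $X$, and that*
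$$\Gamma:=\frac1{2b}\sum_q\frac{|X_q|^2}{q^d}\ge1.$$
*Then each family of $m\ge|X|^{2r+3}N$ copies has a member which overlaps at least $\Gamma m/N$ members.*

**Proof.** Count the quadruples $(A,A',y,y')$ with $A,A'$ in the family, $y,y'$ in the same $X_q$, and $Ay=A'y'$. The cube $[1,n]^d$ contains at most $q^dN$ points of $q^{-1}\mathbb Z^d$. By the Cauchy–Schwarz inequality, the number of quadruples is at least
$$\sum_q\frac{m^2|X_q|^2}{q^dN}=\frac{2b\Gamma m^2}{N}.$$

A pair $(A,A')$ occurs in at most $|X|$ quadruples, since $y$ determines $y'$. If it occurs in more than $b$, then $r+1$ of the points $y$ are affinely independent, and so are the corresponding $y'$. These $2r+2$ points and $A$ determine $A'$. Such pairs therefore account for at most $m|X|^{2r+3}\le b\Gamma m^2/N$ quadruples. The remaining quadruples require at least $\Gamma m^2/N$ overlapping ordered pairs. $\Box$

The next lemma is the argument of Kleitman and Winston (1982), carried out in dyadic stages.

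**Lemma 3.** *Suppose that for every $j\ge j_0$, each family of more than $2^jN$ copies has a member overlapping at least $2^j\Gamma_j$ members, where $\Gamma_j\ge1$. For $0<k\le N$, the logarithm of the number of packings with at most $k$ members is at most*
$$k\ln\frac{e2^{j_0}N}{k}+2N\sum_{j_0\le j\le r\log_2N}\frac{\ln(e2^j\Gamma_j)}{\Gamma_j}. \tag{5}$$

**Proof.** Fix an order on the copies, and consider a packing. Start with the family of all copies and run stages $j=\lfloor r\log_2N\rfloor,\dots,j_0$, in decreasing order.

In stage $j$, as long as the family has more than $2^jN$ members, take the first member with the largest number of overlaps within the family. If it is not in the packing, remove it. Otherwise record it, and remove all members which overlap it. An unrecorded member of the packing is never removed.

Stage $j$ starts with at most $2^{j+1}N$ copies and hence records at most $2N/\Gamma_j$. Its course is determined by its initial family and the set of recorded copies. At the end, the unrecorded part of the packing lies in a known family of at most $2^{j_0}N$ copies. For $0<x\le m$, a set of at most $m$ elements has at most $(em/x)^x$ subsets of size at most $x$. Multiplying these bounds gives (5). $\Box$

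### 3.2 Counting Packings

**Lemma 4.** *(a) Let $\Omega$ be $[0,1]$ with $d\le2$, or $[0,1]^2$ with $d\in\{2,3\}$, or the standard $d$-simplex. For each $\varepsilon>0$ there is $\delta>0$ such that at most $e^{\varepsilon N}$ packings have at most $\delta N$ members.*

*(b) Let $d=3$ and $\Omega=[0,t-1]$, where $t$ is an integer larger than an absolute constant. The number of packings with at most $N/t$ members is at most*
$$\exp\Big(CN\Big(\frac{\ln t}{t}+\frac{\ln n}{t^2}\Big)\Big).$$

**Proof.** We first choose the sets $X$ in Lemma 2, depending on a large integer $Q$.

*Segments.* For $\Omega=[0,t-1]$ and $2\le q\le Q$, let $X_q$ consist of the points with exact denominator $q$. Then $b=1$, $|X|\le tQ^2$ and $|X_q|=(t-1)\varphi(q)$, where $\varphi$ is Euler's function. From $\sum_{q\le x}\varphi(q)\sim3x^2/\pi^2$ and the Cauchy–Schwarz inequality, $\sum_{x<q\le2x}\varphi(q)^2\ge cx^3$ for large $x$. Hence $\Gamma\ge cQ$ for $d\le2$, and $\Gamma\ge ct^2\ln Q$ for $d=3$.

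*Simplices.* Let $X=X_Q$ consist of all interior points in $Q^{-1}\mathbb Z^d$. Then $cQ^d\le|X|\le Q^d$, and $b=Q^{d-1}$ is permitted. Hence $\Gamma\ge cQ$.

*Squares.* Put $H=\lfloor\sqrt Q/4\rfloor$. For each prime $q\in(Q,2Q]$, let $X_q$ consist of the points $(i/q,j/q)$, $0<i,j<q$, such that
$$a_1i+a_2j\not\equiv0\pmod q\quad\text{for all }(a_1,a_2)\in\{-H,\dots,H\}^2\setminus\{0\}.$$
Each pair $(a_1,a_2)$ excludes at most $q$ points. So $|X_q|\ge q^2/2$, while $|X|\le4Q^3$. Let $\nu$ be the number of these primes; by Chebyshev's estimate, $\nu\ge\sqrt Q$.

A line through two points of $X$ has an equation $a_1x_1+a_2x_2=a_0$ with coprime integers $a_1,a_2$. If it meets $X_q$, then $qa_0\in\mathbb Z$.

- If $a_0\notin\mathbb Z$, the line thus meets only one $X_q$, in at most $2Q$ points.
- If $a_0\in\mathbb Z$, then $\max(|a_1|,|a_2|)>H$ by construction. The line meets each $X_q$ in at most $2Q/H+1$ points.

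So $b=C\nu\sqrt Q$ is permitted. Since $\sum_q|X_q|^2/q^d\ge\nu Q/4$, we get $\Gamma\ge c\sqrt Q$.

In the cases of (a), take $Q=\lfloor2^{c'j}\rfloor$, with $c'>0$ so small that $|X|^{2r+3}\le2^j$ for large $j$. Lemma 3 then applies with $\Gamma_j=j^3$ and any sufficiently large $j_0$. Choose $j_0$ so that the second term in (5) is at most $\varepsilon N/2$. Then choose $\delta$ so that the first term, with $k=\delta N$, is at most $\varepsilon N/2$.

For (b), take $j_0=\lceil10\log_2t\rceil$ and $Q=\lfloor2^{j/20}\rfloor$. For $j\ge j_0$ we have $|X|^5\le t^52^{j/2}\le2^j$. Hence Lemma 3 applies with $\Gamma_j=ct^2j$. Since $\ln(e2^j\Gamma_j)\le Cj$, each summand in (5) is at most $C/t^2$. With $k=N/t$, the first term is at most $CN(\ln t)/t$. $\Box$

### 3.3 Noise Projections

A *row* is the set of lattice points on a closed segment, which may be a single point. An *$h$-block* is a set $A(\{0,\dots,h-1\}^2)$, where $A$ is injective and affine and $A(\mathbb Z^2)\subset\mathbb Z^d$. The following consequence of the geometry of numbers is proved in the Appendix.

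**Lemma 5.** *Let $d\le3$, $h\ge2$ and $\varepsilon>0$. There is $C_0$ such that every finite set $P$ with $P=\mathbb Z^d\cap\operatorname{conv}P$ is a disjoint union of at most $C_0$ rows, some $h$-blocks, and at most $\varepsilon|P|$ further points. The rows and blocks have pairwise disjoint convex hulls.*

**Proof of Proposition 1.** Fix $\varepsilon>0$. We show that, for large $n$, each space $\mathscr F_{\mathscr P}$ in question is contained in one of at most $e^{2\varepsilon N}$ nonrandom spaces of dimension at most $4D\varepsilon N$.

In cases (a) and (b), choose integers $t=t_n$ with $t/\Lambda_n\to\infty$ and $tk_n=o(N)$. Choose $h\ge2$ with $h^{-2}\le\min(\varepsilon,\delta)$, where $\delta$ belongs to the unit square in Lemma 4(a). For $d=1$ there are no blocks, and $\delta$ is not needed.

Each fragment of a partition in $\mathfrak C^n$ contains all grid points of its convex hull, so Lemma 5 applies to it. Cut each resulting row into runs of exactly $t$ consecutive points and a remainder of fewer than $t$ points. This refines $\mathscr P$ into a partition $\mathscr P'$ with at most $N/h^2$ blocks, at most $N/t$ runs, and at most $\varepsilon N+C_0tk_n$ singletons. Thus $\mathscr F_{\mathscr P}\subset\mathscr F_{\mathscr P'}$, and eventually $\dim\mathscr F_{\mathscr P'}\le4D\varepsilon N$.

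The partition $\mathscr P'$ is determined by its blocks and runs. Parametrisations of the blocks form a packing of unit squares, which leaves at most $e^{\varepsilon N}$ possibilities. Parametrisations of the runs form a packing of $[0,t-1]$, and also one of $[0,1]$. This leaves $e^{o(N)}$ possibilities, by Lemma 4(a) if $d\le2$ and by Lemma 4(b) if $d=3$.

In case (c), choose for each fragment a $d$-simplex of the triangulation containing the corresponding face. With one parametrisation each, these simplices form a packing with at most $k_n=o(N)$ members. By Lemma 4(a) there are $e^{o(N)}$ such packings. The space $\mathscr F_{\mathscr P}$ lies in the sum of the polynomial spaces on the traces of their open faces, which has dimension at most $2^{d+1}Dk_n$.

For a fixed space $F$, one has $\mathbb E\exp(N|\pi_F\xi|_n^2/(4\sigma^2))=2^{\dim F/2}$. So the probability that $|\pi_F\xi|_n^2>4\sigma^2(3+2D)\varepsilon$ for one of our spaces is at most $e^{-\varepsilon N}$. Apply the Borel–Cantelli lemma and let $\varepsilon$ tend to zero along a sequence. $\Box$

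## 4 Consistency

### 4.1 $L^2$-Convergence

**Theorem 1.** *Let $f\in L^2([0,1)^d)$ and $\gamma_n\to0$. Suppose that one of the following holds:*

*(a) $d\le2$, the class is $\mathfrak T^n$ or $\mathfrak C^n$, and $\lambda_n\to\infty$;*

*(b) $d=3$, the class is $\mathfrak T^n$ or $\mathfrak C^n$, and $\lambda_n/\sqrt{\ln n}\to\infty$;*

*(c) $d$ is arbitrary, the class is $\mathfrak T_0^n$, and $\lambda_n\to\infty$.*

*Then $\|\iota^n\hat f-f\|\to0$ almost surely.*

**Proof.** Choose $\ell_n=o(n)$ with $\gamma_n|\mathscr Q_{\ell_n}|\to0$. By Lemma 1, almost surely
$$\gamma_n|\hat{\mathscr P}|+|Y-\hat f|_n^2\le|\xi|_n^2+o(1).$$
Hence eventually $|\hat{\mathscr P}|\le2N/\lambda_n$, and Proposition 1 gives $|\pi_{\hat{\mathscr P}}\xi|_n\to0$. Moreover,
$$|\hat f-\bar f|_n^2=|Y-\hat f|_n^2-|\xi|_n^2+2\langle\xi,\hat f-\bar f\rangle_n\le o(1)+2|\pi_{\hat{\mathscr P}}\xi|_n|Y|_n+2|\langle\xi,\bar f\rangle_n|.$$
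The norms $|Y|_n$ are almost surely bounded. The last inner product is centred Gaussian with variance at most $\sigma^2\|f\|^2/N$, so it tends to zero almost surely. The assertion follows from (3). $\Box$

### 4.2 Bounded Penalties

The condition $\lambda_n\to\infty$ in (a) and (c) cannot be weakened.

**Proposition 2.** *Suppose that $\liminf\lambda_n<\infty$. Then for every $d$, each of the three classes and every $f\in L^2$, one has $\limsup\|\iota^n\hat f-f\|>0$ almost surely.*

**Proof.** Pass to a subsequence with $\lambda_n\le\lambda$, and fix a large $\ell$. The triangulation defining $\mathscr Q_\ell$ has $(1+o(1))N/\ell^d$ full cubes. In each of them take a translate of the same simplex. Among its interior grid points, select the one with the largest $|\xi_s|$, and subdivide the simplex by coning from this point.

We obtain $\mathscr P^n\in\mathfrak T_0^n$ with at most $C_dN/\ell^d$ fragments, in which the selected points are singletons. By the law of large numbers,
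$$|\xi-\pi_{\mathscr P^n}\xi|_n^2\le\sigma^2(1-b_\ell/\ell^d)+o(1),$$
where $b_\ell$ is the expected maximum of $\xi_s^2/\sigma^2$ over the interior grid points of the simplex. Since $b_\ell\to\infty$, we can arrange that $b_\ell>C_d\lambda$. Lemma 1 then gives $\limsup|Y-\hat f|_n<\sigma$ along the subsequence, and (4) applies. $\Box$

## 5 Segmentations which Fit the Noise

From now on $d\ge3$, and
$$L=\ln\ln n\quad\text{if }d=3,\qquad L=\ln n\quad\text{if }d\ge4.$$
The main lower bound is uniform in the penalty. It therefore also covers data-driven penalties in the stated range.

**Theorem 2.** *Let $d\ge3$ and $\varepsilon>0$. There is $c=c(d,\varepsilon)>0$ such that, for the classes $\mathfrak T^n$ and $\mathfrak C^n$, every degree $p$ and every $f\in L^2$, almost surely*
$$\limsup_{n\to\infty}\ \sup_{0\le\lambda_n\le cL}|Y-\hat f|_n\le\varepsilon\sigma,\qquad \liminf_{n\to\infty}\ \inf_{0\le\lambda_n\le cL}\|\iota^n\hat f-f\|\ge(1-\varepsilon)\sigma.$$

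It follows from a statement about colourings. A segment is *monochromatic* if all grid points on it have the same colour. Single points count as segments.

**Theorem 3.** *Let $d\ge3$ and $B\ge2$. Colour the points of $S^n$ independently and uniformly with $B$ colours. With probability $1-O(n^{-2})$, the grid can be covered by at most $C(d,B)N/L$ pairwise disjoint closed monochromatic segments, with endpoints in $S^n$ and of length at most $n^{2/3}$.*

**Proof of Theorem 2.** Divide $\mathbb R$ into $B$ intervals of equal probability for $\xi_s$. Colour $s$ by the interval containing $\xi_s$, and let $\tilde\xi_s$ be the conditional mean of $\xi_s$ given this colour. For large $B=B(\varepsilon)$ one has $\mathbb E(\xi_s-\tilde\xi_s)^2\le\varepsilon^2\sigma^2/2$.

By the Borel–Cantelli lemma, the cover of Theorem 3 almost surely exists for all large $n$. Its segments and their endpoints form a simplicial complex. The induced partition $\mathscr P^n\in\mathfrak T^n$ has mesh $o(n)$ and at most $3C(d,B)N/L$ fragments, and $\tilde\xi\in\mathscr F_{\mathscr P^n}$. Lemma 1 and the law of large numbers give, for all $\lambda_n\le cL$,
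$$|Y-\hat f|_n^2\le3cC(d,B)\sigma^2+\varepsilon^2\sigma^2/2+o(1).$$
Take $c=\varepsilon^2/(6C(d,B))$ and use (4). $\Box$

The rest of the section proves Theorem 3. Throughout, $n$ is sufficiently large.

### 5.1 Directions

Put $M=\lfloor n^{1/2}\rfloor$ and $m_1=\lfloor n^{1/5}\rfloor$. Let $m_0=\lceil\exp\sqrt{\ln n}\,\rceil$ if $d=3$, and $m_0=\lceil n^{1/10}\rceil$ if $d\ge4$. The indices $l,m$ range over $m_0,\dots,m_1$ and are called *types*. Note that $m_0$ grows faster than any power of $\ln n$, and that $L\le10\ln m$ for every type. Define
$$\omega_m=\frac1{\nu\,m\ln m},\qquad a_l=1-\sum_{m\le l}\omega_m,$$
where $\nu$ is chosen so that $a_{m_1}=1/L$. Then $\nu\sim L/2$ if $d=3$, and $\nu\to\ln2$ if $d\ge4$. In both cases $\omega_m\le1/m$.

Type $m$ will cover about a proportion $\omega_m$ of the grid, in the direction $v_m=(1,u_m)$. The decay of the weights is what compensates for the logarithmic excess of crossings in dimension three.

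**Lemma 6.** *There are distinct points $u_m\in\{1,\dots,M\}^{d-1}$, no three of them collinear, with the following property. If $g_{lm}$ is the greatest common divisor of the coordinates of $u_l-u_m$, then for every $l$*
$$\sum_{m<l}\omega_mg_{lm}\le C_1\frac{\ln l}{L}, \tag{6}$$
$$\sum_{m<l}\omega_m\mathbf 1\{g_{lm}>1\}\le\frac45, \tag{7}$$
$$\sum_{m<l}m^{-0.9}\,\mathbf 1\{g_{lm}>m^{1/4}\}\le m_0^{-0.1}. \tag{8}$$
*The constant $C_1$ depends only on $d$.*

**Proof.** Given the earlier points, choose $u_l$ uniformly at random. The probability that it equals one of them, or lies on a line through two of them, is at most $2m_1^2/M=o(1)$.

Put $g_{lm}=0$ if $u_l=u_m$. Then always $g_{lm}<M$. For $1\le q\le M$,
$$\mathbb P(q\text{ divides }g_{lm})\le(1/q+1/M)^{d-1}\le(2/q)^{d-1}.$$
Hence $\mathbb P(g_{lm}>x)\le C/x$ for $x\ge1$. In particular, with probability $1-O(1/m_0)$ we have $g_{lm}\le m^2$ for all $m<l$.

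The mean of $g_{lm}\mathbf 1\{g_{lm}\le m^2\}$ is at most $C\ln m$ if $d=3$, and at most $C$ if $d\ge4$. The correspondingly truncated sum in (6) thus has mean at most $C(\ln l)/\nu$ or $C$, respectively. Both are $O((\ln l)/L)$. By Markov's inequality, (6) fails with probability at most $1/10+o(1)$ if $C_1$ is large.

Next,
$$\mathbb P(g_{lm}>1)\le\sum_{q\le M,\ q\text{ prime}}(1/q+1/M)^2<\frac12,$$
since $\sum_{q\text{ prime}}q^{-2}<0.46$. So (7) fails with probability at most $5/8$.

Finally, the sum in (8) has mean at most $C\sum_{m\ge m_0}m^{-1.15}\le Cm_0^{-0.15}$, so (8) fails with probability $o(1)$. The failure probabilities add up to less than one, and a suitable $u_l$ exists. $\Box$

Any three of the vectors $v_m=(1,u_m)$ are linearly independent.

### 5.2 Rods and Tests

Define $\theta>0$ by $20\theta(1+C_1+\ln B)=0.04$, and put
$$t_m=\Big\lceil\frac{\theta L}{\ln(e/a_m)}\Big\rceil .$$
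Thus segments become shorter as the uncovered proportion $a_m$ decreases. Since $a_m\ge1/L$, we have
$$2\le t_m\le t_m\ln(e/a_m)\le2\theta L\le20\theta\ln m. \tag{9}$$

A *rod of type $m$* is a closed segment $[s,s+(t_m-1)v_m]$ with endpoints in $S^n$ and $s_1\equiv1\pmod{t_m}$. It contains exactly $t_m$ grid points, and its length is at most $n^{2/3}$. Write $m(R)$ for the type of a rod $R$.

Distinct rods of the same type are disjoint, and rods of different types share at most one point. Call a grid point *inner* if its distance from the boundary of $[1,n]^d$ exceeds $n^{2/3}$. It then lies on exactly one rod of each type.

A *node* is a grid point or a common point of two distinct rods. We need two geometric facts.

**(G1)** *Three distinct rods never meet pairwise in three distinct points.* Otherwise their types would be distinct and their directions linearly dependent.

**(G2)** *If rods of types $l\ne m$ meet in $x$, then $x_1$ is rational and its denominator $q(x)$ divides $g_{lm}$.* Indeed, write $x=s+\tau v_l=s'+\tau'v_m$ with $s,s'\in S^n$. Then $\tau-\tau'\in\mathbb Z$, so $\tau(v_l-v_m)\in\mathbb Z^d$ and $\tau g_{lm}\in\mathbb Z$.

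A node $x$ is a grid point if and only if $q(x)=1$. A rod of type $l$ contains at most $t_lq$ points with first coordinate in $q^{-1}\mathbb Z$. By (G2), it meets at most $t_lg_{lm}$ rods of type $m\neq l$.

A *test* is one of the following sets of pairs, where $x$ is a node, $l$ a type and $R$ a rod:
$$T_{x,l}=\{(R',x):x\in R',\ m(R')\le l\},$$
$$T_R=\{(R',y):y\in(R\cap R')\setminus S^n,\ m(R')<m(R)\}.$$
The number of tests is polynomial in $n$. Put $\mu(T)=\sum_{(R',x)\in T}\omega_{m(R')}$. Then
$$\mu(T_{x,l})\le1-a_l,\qquad \mu(T_{x,l})\le\tfrac45+\tfrac1{m_0}\ \text{ if }x\notin S^n,\qquad \mu(T_R)\le2\theta C_1\ln m(R). \tag{10}$$
The first bound is an equality for inner grid points. For the second, apply (G2) and (7) to the largest type passing through $x$. The third follows from (G2), (6) and (9).

We use the inequality of Freedman (1975) in the following form. If a martingale $(Z_i)$ has increments bounded in absolute value by $\rho$, and its conditional variances always sum to at most $v$, then
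$$\mathbb P\big(\max_i(Z_i-Z_0)\ge\eta\big)\le\exp\Big(-\frac{\eta^2}{2(v+\rho\eta)}\Big). \tag{11}$$
We take $\eta=(\ln n)^{-2}$. If $\rho=O(m_0^{-0.1})$ and $v=O(\rho\ln n)$, the bound is *negligible*, meaning that it decays faster than every power of $n$.

Now we bring in the colours. Give a rod $R$ of type $m$ the weight
$$w(R)=\omega_mB^{t_m-1}\,\mathbf 1\{R\text{ is monochromatic}\}.$$
Then $\mathbb Ew(R)=\omega_m$, and $w(R)\le m_0^{-0.95}$ by (9).

The weights within one test are independent. In $T_R$, no two rods share a grid point, by (G1). In $T_{x,l}$, the rods share only $x$; if $x$ is a grid point, their weights are independent given its colour, with laws not depending on that colour.

By (11) and a union bound, the following holds outside an event of negligible probability, for all tests $T$ and all $s\in S^n$:
$$\Big|\sum_{(R,x)\in T}w(R)-\mu(T)\Big|\le\eta,\qquad \sum_{R\ni s}\frac{w(R)}{t_{m(R)}}\le\sum_m\frac{\omega_m}{t_m}+\eta. \tag{12}$$
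We fix a colouring satisfying (12). From here on, probabilities refer to an auxiliary random selection.

### 5.3 Selecting Disjoint Rods

The rods are treated one at a time, in order of increasing type. Each node $y$ carries a number $U(y)$, initially $1$. For a rod $R$ and a node $x\in R$, put
$$V(R)=w(R)\prod_{y\in R}U(y),\qquad W(R,x)=w(R)\prod_{y\in R,\ y\ne x}U(y),$$
where the products run over nodes. These quantities follow the current values of $U$ until just before $R$ is treated, and are frozen from then on.

When $R$ is treated, it is *accepted* with probability $\alpha=V(R)$. The values of $U$ at all nodes of $R$ are then multiplied by
$$\zeta=\begin{cases}0&\text{if $R$ is accepted},\\ 1/(1-\alpha)&\text{otherwise}.\end{cases}$$
Accepted rods are therefore monochromatic and pairwise disjoint.

Put $Z(T)=\sum_{(R,x)\in T}W(R,x)$. The process is *aborted* as soon as $Z(T)>\mu(T)+2\eta$ for some test. By (12), this is not the case initially. The next lemma shows in particular that $\alpha\le1/2$, so the process is well defined.

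**Lemma 7.** *As long as the process has not been aborted, every untreated rod $R$ of type $l$ and every node $x\in R$ satisfy*
$$V(R),\ W(R,x)\le\omega_l\,l^{0.05}\le l^{-0.95}.$$

**Proof.** For a node $y$, let $z(y)$ be the sum of $W(R',y)$ over the treated rods through $y$. Rejection of such a rod changes $1/U(y)$ into $(1-\alpha)/U(y)=1/U(y)-W(R',y)$, provided $U(y)>0$. Hence either $U(y)=0$ or $U(y)=1/(1-z(y))$.

All treated rods meeting $R$ have type less than $l$. At a grid point $y\in R$, (10) gives $1-z(y)\ge a_l-2\eta\ge a_l/e$, so $U(y)\le e/a_l$.

At any other node of $R$, (10) gives $z(y)\le0.9$, so $U(y)\le e^{10z(y)}$. The sum of $z(y)$ over these other nodes is at most $Z(T_R)\le2\theta C_1\ln l+2\eta$.

All these bounds on $U(y)$ are at least $1$. So both $V(R)$ and $W(R,x)$ are at most
$$\omega_l\,B^{t_l}(e/a_l)^{t_l}\,l^{20\theta C_1}e^{20\eta}\le\omega_l\,l^{20\theta(\ln B+1+C_1)}e^{20\eta}\le\omega_l\,l^{0.05},$$
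where we used (9) and the choice of $\theta$. $\Box$

Given the past, $\zeta$ has mean $1$ and variance $\alpha/(1-\alpha)$, and $|\zeta-1|\le1$. Two distinct rods share at most one node. So in each step, every $V(R)$ and $W(R,x)$ either stays fixed or is multiplied by $\zeta$. Stopped when the process is aborted, they are martingales.

**Lemma 8.** *The probability $\beta_n$ that the process is aborted is negligible.*

**Proof.** Fix a test $T$, and consider the step in which a rod $R''$ is treated. Call $(R',x)\in T$ *affected* if $R'$ comes after $R''$ and meets it in a point other than $x$. The increment of $Z(T)$ is $(\zeta-1)A$, where $A$ is the sum of $W(R',x)$ over the affected pairs. We claim that
$$\sum_{\text{affected }(R',x)}m(R')^{-0.9}\le\rho:=2m_0^{-0.1}. \tag{13}$$

By (G1), each node $x$ occurs in at most one affected pair. This proves (13) for $T=T_{x,l}$.

Let now $T=T_R$, where $R$ has type $l$. An affected rod of type $m$ satisfies $m(R'')<m<l$. There is at most one of each type $m$. Indeed, two of them would meet $R$ in points $x\ne x'$ and $R''$ in points $y,y'$. Then
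$$x-x'=(y-y')+(x-y)-(x'-y')$$
would make $v_l$ a linear combination of $v_{m(R'')}$ and $v_m$.

By (8), the types with $g_{lm}>m^{1/4}$ thus contribute at most $m_0^{-0.1}$ to (13). For the remaining affected pairs, (G2) gives $q(x)\le m^{1/4}$, and hence $m^{-0.9}\le m_0^{-0.15}q(x)^{-3}$. Summing over the nodes of $R$, their contribution is at most
$$m_0^{-0.15}\sum_{q\ge1}t_lq\cdot q^{-3}\le m_0^{-0.1}.$$
This proves (13).

By Lemma 7 and (13), $A\le\rho$. With $m=m(R')$ and sums over the affected pairs, the Cauchy–Schwarz inequality also gives
$$A^2\le\Big(\sum m^{0.05}W(R',x)\Big)\Big(\sum m^{-0.05}W(R',x)\Big)\le\rho\sum m^{-0.05}W(R',x).$$
The conditional variance of the increment is $A^2\alpha/(1-\alpha)$.

For a fixed pair $(R',x)$, sum $W(R',x)\,\alpha/(1-\alpha)$ over the steps which affect it. Each term is the increase of $W(R',x)$ in case of rejection, and after an acceptance all further terms vanish. So the sum telescopes. It is at most twice the value of $W(R',x)$ before the last contributing step, and hence at most $2\omega_mm^{0.05}$ by Lemma 7.

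Consequently, the conditional variances of $Z(T)$ sum to at most $2\rho\mu(T)=O(\rho\ln n)$. Initially $Z(T)\le\mu(T)+\eta$. Inequality (11) and a union bound over the tests finish the proof. $\Box$

**Proof of Theorem 3.** The martingale $V(R)$ starts at $w(R)$. If $R$ is treated, its final value is the conditional probability of acceptance. If the process is aborted earlier, its final value is at most $2m_0^{-0.95}\le1$, by Lemma 7. Hence
$$w(R)-\beta_n\le\mathbb P(R\text{ is accepted})\le w(R).$$

At most one rod through a given point is accepted. By (10) and (12), an inner grid point therefore stays uncovered with probability at most $1/L+\eta+m_1\beta_n\le2/L$. Only $O(Nn^{-1/3})$ grid points are not inner.

By (12), the expected number of accepted rods is at most
$$\sum_Rw(R)=\sum_{s\in S^n}\sum_{R\ni s}\frac{w(R)}{t_{m(R)}}\le N\Big(\sum_m\frac{\omega_m}{t_m}+\eta\Big).$$
The intervals $(a_m,a_m+\omega_m]$ are disjoint subsets of $(0,1]$, and $\omega_m\le a_m$. Therefore
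$$\sum_m\frac{\omega_m}{t_m}\le\frac1{\theta L}\sum_m\omega_m\ln\frac e{a_m}\le\frac1{\theta L}\int_0^1\ln\frac{2e}{a}\,da\le\frac3{\theta L}.$$

The accepted rods and the uncovered grid points form a cover of the required kind. Its expected size is at most $(3/\theta+4)N/L$, so some outcome has at most this size. This holds for every colouring satisfying (12), which proves the theorem. $\Box$

**Remark 2.** For $d\ge4$ the order $N/\ln n$ in Theorem 3 is optimal. At most $(BN^2+1)^k$ of the $B^N$ colourings can be covered by $k$ or fewer monochromatic segments.

**Remark 3.** We have not determined the order of the threshold for $d=3$, nor the critical constant for $d\ge4$. The constants in Theorem 2 are small, and the result is an asymptotic one.

## 6 Appendix

It remains to prove Lemma 5. The *lattice width* of a convex body $K\subset\mathbb R^r$ is the minimum of $\max_K\langle y,\cdot\rangle-\min_K\langle y,\cdot\rangle$ over $y\in\mathbb Z^r\setminus\{0\}$. We use two classical facts.

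- If $K$ has lattice width greater than $w$, then $\mathbb Z^r$ has a basis contained in $(C_r/w)(K-K)$. This combines Mahler's inequality for the successive minima of polar bodies with his basis lemma; see Cassels (1959), Chapters VIII and V.
- If $z$ is the centroid of $K$, then $-(K-z)\subset r(K-z)$. Hence $K-K\subset(r+1)(K-z)$.

**Proof of Lemma 5.** We use induction on the dimension $r$ of $K=\operatorname{conv}P$. If $r\le1$, then $P$ is a row. For $r\in\{2,3\}$, identify the lattice in the affine hull of $P$ with $\mathbb Z^r$. Let $w$ be a large integer depending only on $h$ and $\varepsilon$.

If $K$ has lattice width at most $w$, then $P$ splits into at most $w+1$ slices in parallel hyperplanes. Their convex hulls are disjoint, and the induction hypothesis applies to each of them.

Otherwise, take a basis $b_1,\dots,b_r$ as above. Tile $\mathbb R^r$ by the translates under $h\mathbb Z^r$ of $\{\sum_i\tau_ib_i:0\le\tau_i<h\}$. Each tile has volume $h^r$ and contains $h^r$ lattice points. These form one block if $r=2$, and $h$ blocks in parallel planes if $r=3$. All these blocks have pairwise disjoint convex hulls.

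Two points of a tile differ by an element of $\kappa(K-z)$, where $\kappa=Ch/w<1$. Put $K_\pm=z+(1\pm\kappa)(K-z)$. A tile meeting $K_-$ lies in $K$, and a tile meeting $K$ lies in $K_+$. So the tiles inside $K$ contain at least $(1-\kappa)^r\operatorname{vol}K$ points of $P$, whereas $|P|\le(1+\kappa)^r\operatorname{vol}K$. For large $w$, their blocks cover all but $\varepsilon|P|$ points. The lemma follows with $C_0=(w+1)^2$. $\Box$
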